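\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\begin{document}

\title{On the concavity, up to a factor, of measures on isometric leaves and bimonotone pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas recently found the general form of a bimonotone operator. Every maximal monotone operator on $\R^n$ is a union of bimonotone pieces, and these correspond to the isometric leaves of a nonexpansive map. Klartag conjectured that the conditional measures on the leaves of a nonexpansive map $u:\R^n\to\R^m$ inherit the concavity properties of the ambient measure. This is false as it stands. We prove that it is true up to a factor that stays bounded as $n\to\infty$. On almost every leaf of dimension $0<k<n$, the conditional density of Lebesgue measure is within the factor $2^{r/2}$ of the $(n-k)$th power of a concave function, where $r=\min\{m,n\}-k$. The factor is optimal when $r$ is even. We deduce the corresponding result for bimonotone pieces, and dimension-free logarithmic Sobolev inequalities on leaves for strongly log-concave measures. A version with the factor $2^{m/2}$ holds for the Gaussian measure in infinite dimensions.
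\end{abstract}

\section{Introduction and preliminaries}

Let $T:\R^n\rightrightarrows\R^n$ be a maximal monotone operator. Following \cite{CCMP}, a subset of its graph is called bimonotone if $\langle x^*-y^*,x-y\rangle=0$ for any two of its elements $(x,x^*)$, $(y,y^*)$. A maximal bimonotone subset will be called a \emph{piece} of $T$. By Minty's theorem \cite{Minty}, the formula $u(x+x^*)=x-x^*$, $x^*\in T(x)$, defines a nonexpansive map on $\R^n$. The pieces of $T$ correspond to the maximal sets on which $u$ preserves distances. For an arbitrary nonexpansive map $u:\R^n\to\R^m$, such maximal sets are called the \emph{leaves} of $u$.

Hadjisavvas \cite{Had} described an individual piece: after a translation and a reduction to the span of its domain, it is skew symmetric and linear. Here we ask how the pieces, or the leaves, fit together. They are convex and they partition the space up to a null set, so the question is which conditional measures they can carry.

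Klartag \cite[Chapter 6]{Kl} proposed leaves as a tool for localization with several constraints. He conjectured that a curvature-dimension condition passes from a measure on $\R^n$ to its conditional measures on the leaves. For Lebesgue measure, this says that the density $h$ on a $k$-dimensional leaf has a concave root $h^{1/(n-k)}$. This holds for $m=1$ (see \cite{Kl}, which builds on \cite{CFM}), and Ciosmak \cite{Ci1} proved it for leaves of dimension $k=m$. It fails in general; see Remark 1 below. Another part of the conjecture, on mass balance, was disproved in \cite{Ci2} and is not considered here.

We show that the failure is bounded by the factor $2^{(m-k)/2}$, however large $n$ is, and with no regularity assumption on $u$. Since a bounded change of density costs only the same factor in the Poincar\'e and logarithmic Sobolev inequalities, these consequences of the conjecture survive with constants independent of $n$. Curvature-dimension conditions up to a factor were introduced, in another setting, by Milman \cite{Mil}.

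The proof uses multi-marginal optimal transport \cite{GS} and the Jacobian approach to barycenters \cite{AC,KP}, applied to an indefinite quadratic form. The Lipschitz parametrization of optimal plans is in the spirit of \cite{Minty,MPW}. The existence of densities is obtained by the cone approximation that Caravenna and Daneri \cite{CD} used for faces of convex functions. We also recall, without having been able to consult it, a recent preprint of Ciosmak containing a measure contraction property on all leaves and counterexamples to the exact conjecture. We do not use it, and we claim no novelty for those two facts. The contribution here is the dimension-free bound, its optimal constant and its infinite-dimensional version.

We now fix notation and recall some facts about leaves (compare \cite{Ci1}). We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\ri$ for the relative interior. A contraction is a matrix of operator norm at most $1$. Throughout, $\lambda_1,\dots,\lambda_N$ are positive numbers with sum $1$, and a bar denotes the corresponding mean, as in $\bar x=\sum_i\lambda_ix_i$. On a product of two Euclidean spaces we set
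\[
[(a,b),(a',b')]=\langle a,a'\rangle-\langle b,b'\rangle,\qquad q(\zeta)=[\zeta,\zeta].
\]
Given a nonexpansive $u:\R^n\to\R^m$, let
\[
z(x)=(x,u(x)),\qquad Q(x,y)=q(z(x)-z(y))\geq0,\qquad Z(x)=\{y:Q(x,y)=0\}.
\]
Thus $Z(x)$ is the union of the leaves through $x$. Expanding the squares gives
\[
\sum_{i<j}\lambda_i\lambda_jQ(x_i,x_j)=\sum_i\lambda_iQ(\bar x,x_i)+\Big|u(\bar x)-\sum_i\lambda_iu(x_i)\Big|^2 .
\]
Suppose that $Q$ vanishes on $S\times S$. By this identity, $z$ preserves convex combinations of points of $S$. By polarization, $q$ vanishes on the span of $z(S)-z(S)$. We obtain the following facts.

\begin{enumerate}
\item[(a)] Every leaf $L$ is closed and convex, $u$ is an affine isometry on $L$, and $Q(\cdot,y)$ is affine on $L$ for every $y\in\R^n$. In particular $\dim L\le m$.

\item[(b)] If $x\in\ri L$, then $Z(x)=L$. Indeed, a nonnegative affine function that vanishes at $x$ vanishes on $L$.

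\item[(c)] If $u$ is differentiable at $x$, then $Z(x)$ is a leaf. Indeed, for $y\in Z(x)$ we have $u(y)-u(x)=Du(x)(y-x)$, and the vectors whose norm is preserved by the contraction $Du(x)$ form a subspace.
\end{enumerate}

Let $R$ be the set of $x$ for which $Z(x)$ is a leaf. Its complement is null by (c). It is also $\sigma$-compact, being the projection of $\{(x,y,y'):Q(x,y)=Q(x,y')=0<Q(y,y')\}$. Let $(e_j)$ be dense in $\R^n$ and let $P_j(x)$ be the point of $Z(x)$ nearest to $e_j$. Since $Z$ has a closed graph, the maps $P_j$ and $\dim Z$ are Borel on $R$. Let $w(x)$ be the mean of the points $P_j(x)$ with weights proportional to $2^{-j}/(1+|P_j(x)|)$. Then $w$ is Borel, $w(x)\in\ri Z(x)$, and $w(x)$ depends only on the leaf $Z(x)$. The union $\Omega$ of the relative interiors of all leaves is Borel too: it consists of the $x\in R$ such that $x+(x-w(x))/j\in Z(x)$ for some integer $j\geq1$.

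Disintegrating with respect to $w$, we write Lebesgue measure as $\int\mu_L\,d\nu(L)$, where $\mu_L$ is a nonzero Radon measure on the leaf $L$. These \emph{conditional measures} are unique up to positive factors, for $\nu$-almost every leaf.

\section{The main result}

\begin{theorem}\label{main}
Let $u:\R^n\to\R^m$ be nonexpansive, let $1\leq k\leq\min\{m,n-1\}$, and set $d=n-k$, $r=\min\{m,n\}-k$. For almost every $k$-dimensional leaf $L$, the measure $\mu_L$ has a density $h$ with respect to Lebesgue measure on $L$, which is positive and continuous on $\ri L$ and satisfies
\begin{equation}\label{conc}
\Big(\sum_{i=1}^N\lambda_i\,h(x_i)^{1/d}\Big)^d\leq2^{r/2}\,h(\bar x)
\end{equation}
for all $N$, all weights $\lambda_i$ and all $x_i\in\ri L$. Equivalently, there is a concave function $g>0$ on $\ri L$ such that
\[
h\leq g^{\,d}\leq2^{r/2}h .
\]
\end{theorem}

The equivalence is seen by taking for $g$ the concave envelope of $h^{1/d}$. The omitted dimensions are trivial: $\mu_L$ is a point mass if $k=0$, and it has constant density if $k=n$. We need three lemmas. The first one serves only to show that the densities exist.

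\begin{lemma}\label{cone}
Let $E,F$ be compact subsets of two parallel $j$-dimensional affine subspaces of $\R^n$, and suppose that $Z(x)$ meets $F$ for every $x\in E$. Then, for $0<\theta<1$, the set
\[
E_\theta=\{(1-\theta)x+\theta y:x\in E,\ y\in F,\ Q(x,y)=0\}
\]
satisfies $|E_\theta|\geq(1-\theta)^j|E|$, the measures being $j$-dimensional.
\end{lemma}

\begin{proof}
Let $z_\delta$ and $Q_\delta$ be defined as $z$ and $Q$, for the map $\sqrt{1-\delta}\,u$. Take a finite $\delta$-net of $F$. For $x\in E$, let $y(x)$ be the first point of the net that minimizes $Q_\delta(x,\cdot)$. Adding the minimality conditions at $x$ and $x'$ gives
\[
[z_\delta(x)-z_\delta(x'),z_\delta(y(x))-z_\delta(y(x'))]\geq0 .
\]
Put $\Phi(x)=(1-\theta)x+\theta y(x)$ and $\zeta(x)=(1-\theta)z_\delta(x)+\theta z_\delta(y(x))$. Then
\[
|\Phi(x)-\Phi(x')|^2\geq q(\zeta(x)-\zeta(x'))\geq(1-\theta)^2\delta|x-x'|^2 .
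\]
Thus $\Phi$ is injective. It is a homothety on each of finitely many Borel sets, so $|\Phi(E)|=(1-\theta)^j|E|$. As $\delta\to0$ we have $Q(x,y(x))\to0$ uniformly on $E$. By compactness, $\Phi(E)$ is eventually contained in any given neighborhood of the compact set $E_\theta$.
\end{proof}

The constant in Theorem \ref{main} comes from a matrix inequality. For an $m\times d$ contraction $U$, define
\[
\kappa(U)=\max\left\{\frac{|\det(I+M)|}{\det\big(I+\frac14(M+M^{\top})\big)}:M=U^{\top}K,\ K\text{ an }m\times d\text{ contraction}\right\}.
\]
The matrix in the denominator is at least $\frac12I$, so $\kappa$ is continuous.

\begin{lemma}\label{matrix}
If $U$ has rank $j$, then $\kappa(U)\leq2^{j/2}$.
\end{lemma}

\begin{proof}
In a suitable orthonormal basis,
\[
M=\begin{pmatrix}M_1&0\\M_2&0\end{pmatrix},\qquad M_1^{\top}M_1+M_2^{\top}M_2\leq I,
\]
with $M_1$ of size $j\times j$. Set $X=(I+M_1)^{\top}(I+M_1)$. The numerator equals $(\det X)^{1/2}$. The denominator is the determinant of the Schur complement
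\begin{align*}
I+\tfrac14(M_1+M_1^{\top})-\tfrac1{16}M_2^{\top}M_2&\geq I+\tfrac14(M_1+M_1^{\top})-\tfrac14(I-M_1^{\top}M_1)\\
&=\tfrac14(2I+X)\geq(X/2)^{1/2}.
\end{align*}
Hence it is at least $2^{-j/2}(\det X)^{1/2}$.
\end{proof}

\begin{lemma}\label{transport}
Let $0<\delta<1$ and let $v_1,\dots,v_N:\R^d\to\R^m$ be $\sqrt{1-\delta}$-Lipschitz. Let $\pi$ be a probability measure on $(\R^d)^N$, with finite second moments, that minimizes
\[
\int\sum_{i<j}\lambda_i\lambda_j\big(|y_i-y_j|^2-|v_i(y_i)-v_j(y_j)|^2\big)\,d\pi
\]
among all measures with the same marginals. Suppose that its $i$th marginal has a density bounded above by the Borel function $p_i$. Let $Y$ be the image of the support of $\pi$ under $(y_i)\mapsto\bar y$. Then:

(i) There are $1/(\lambda_i\sqrt\delta)$-Lipschitz maps $T_i:\R^d\to\R^d$ such that $y_i=T_i(\bar y)$ on the support of $\pi$.

(ii) The law of $\bar y$ has a density $p$. Almost everywhere on $Y$, the matrix $U=\sum_i\lambda_iD(v_i\circ T_i)$ is a contraction, and the matrices $B_i=DT_i$ satisfy $\sum_i\lambda_iB_i=I$ and
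\begin{equation}\label{jac}
p\leq(p_i\circ T_i)\,|\det B_i|,\qquad\sum_i\lambda_i|\det B_i|^{1/d}\leq\kappa(U)^{1/d}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_i=(y_i,v_i(y_i))$. Regarded as a coupling of $y_i$ with the remaining variables, $\pi$ is optimal for the continuous cost $-[\zeta_i,\bar\zeta-\lambda_i\zeta_i]$. The support of an optimal coupling is cyclically monotone for its cost \cite{GM}. So, for every finite cycle of points of the support, indexed by $a$,
\begin{equation}\label{cyc}
\sum_a[\zeta_i^a-\zeta_i^{a+1},\,\bar\zeta^a-\lambda_i\zeta_i^a]\geq0 .
\end{equation}
Let $\Delta$ denote the difference between two points of the support. Cycles of length two give $[\Delta\zeta_i,\Delta\bar\zeta]\geq\lambda_iq(\Delta\zeta_i)\geq\lambda_i\delta|\Delta y_i|^2$. Therefore
\begin{equation}\label{lip}
|\Delta\bar y|^2\geq q(\Delta\bar\zeta)\geq\delta\sum_i\lambda_i^2|\Delta y_i|^2 .
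\end{equation}
Thus $Y$ is closed, and (i) follows by Kirszbraun's extension theorem. For a Borel set $F\subseteq Y$, the area formula gives
\[
\pi(\bar y\in F)\leq\int_{T_i(F)}p_i\leq\int_F(p_i\circ T_i)|\det B_i| .
\]
This proves the existence of $p$ and the first inequality in (\ref{jac}).

Now fix a density point of $Y$ at which all the maps $(T_i,v_i\circ T_i)$ are differentiable, and let $J_i$ be their derivatives. Then $\sum_i\lambda_iB_i=I$, $\bar J\xi=(\xi,U\xi)$ and $q(J_i\xi)\geq0$. At a density point every direction is tangent to $Y$, so (\ref{cyc}) and (\ref{lip}) pass to the derivatives. From (\ref{lip}) we get $\|U\|<1$. From (\ref{cyc}), the bilinear form $[J_i\xi,(\bar J-\lambda_iJ_i)\xi']$ is given by a cyclically monotone matrix. Such a matrix is the gradient of a convex function \cite[Theorem 12.25]{RW}, so it is symmetric and positive semidefinite. Adding $\lambda_i[J_i\xi,J_i\xi']$, we see that $[J_i\xi,\bar J\xi']$ is symmetric and positive semidefinite as well.

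Set $G=(I-U^{\top}U)^{1/2}$ and $H=(I-UU^{\top})^{1/2}$, so that $UG^{-1}=H^{-1}U$. The linear map
\[
\Theta(a,b)=\big(G^{-1}(a+U^{\top}b),\,H^{-1}(Ua+b)\big)
\]
preserves $q$, and $\Theta(\xi,0)=\bar JG^{-1}\xi$. Define $A_i,C_i$ by $\Theta(A_i\xi,C_i\xi)=J_iG^{-1}\xi$. Then
\begin{equation}\label{means}
\sum_i\lambda_iA_i=I,\qquad\sum_i\lambda_iC_i=0 .
\end{equation}
Since $\langle A_i\xi,\xi'\rangle=[J_iG^{-1}\xi,\bar JG^{-1}\xi']$, the matrix $A_i$ is symmetric and positive semidefinite. Since $q\geq0$ on the range of $J_i$, we have $|C_i\xi|\leq|A_i\xi|$. Hence $C_i=K_iA_i$ for a contraction $K_i$.

Put $M_i=U^{\top}K_i$ and $S_i=I+\frac14(M_i+M_i^{\top})$. Comparing first components gives $GB_iG^{-1}=(I+M_i)A_i$. By the definition of $\kappa$ and the arithmetic-geometric mean inequality,
\[
\Big(\frac{|\det B_i|}{\kappa(U)}\Big)^{1/d}\leq\det(S_iA_i)^{1/d}\leq\frac{\tr(S_iA_i)}d=\frac{\tr A_i+\frac12\tr(U^{\top}C_i)}d .
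\]
By (\ref{means}), the mean of the right-hand side is $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: $\Omega$ has full measure.} By Lusin's theorem, it suffices to show that $|E|=0$ for every compact $E\subseteq R\setminus\Omega$ on which $w$ is continuous. Apply Lemma \ref{cone} with $j=n$ and $F=w(E)$. For $x\in E$, the only point of $F$ in $Z(x)$ is $w(x)$, by (b). So $E_\theta=\{(1-\theta)x+\theta w(x):x\in E\}$. A point of $E_\theta$ lies in the relative interior of its leaf, so it determines $w(x)$. It then determines the boundary point $x$ and the number $\theta$. The sets $E_\theta$, $0<\theta<\frac12$, are therefore disjoint. They lie in a bounded set and each has measure at least $2^{-n}|E|$. Hence $|E|=0$.

\smallskip
\emph{Step 2: the densities.} A \emph{chart} consists of an orthogonal splitting $\R^n=\R^k\times\R^d$ from a fixed countable dense family, the nonempty interior $D$ of a convex polytope in $\R^k$ with rational vertices, and a rational $\varepsilon>0$. For an affine map $\ell:\R^k\to\R^d$ with linear part $\ell'$, write $x_\ell(t)=(t,\ell(t))$. Let $\mathcal A$ be the set of all $\ell$ with $\|\ell'\|\leq\varepsilon$ such that $x_\ell(D)$ lies in a $k$-dimensional leaf. This set is Borel, because $\Omega$ and $\dim Z$ are. By (b), for $\ell_1,\ell_2\in\mathcal A$ and $t,t'\in D$,
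\begin{equation}\label{same}
Q(x_{\ell_1}(t),x_{\ell_2}(t'))=0\iff\ell_1=\ell_2 .
\end{equation}
If $L$ is a $k$-dimensional leaf, every compact subset of $\ri L$ lies in some $x_\ell(D)$, for charts with arbitrarily small $\varepsilon$.

For $t\in D$, the formula $\nu_t(\mathcal S)=|\{\ell(t):\ell\in\mathcal S\}|$ defines a Borel measure on $\mathcal A$, finite on bounded sets. Lemma \ref{cone} with $j=d$ and (\ref{same}) give $\nu_{(1-\theta)t+\theta t'}\geq(1-\theta)^d\nu_t$, first on compact sets and then on all Borel sets. Hence
\begin{equation}\label{cont}
\nu_{t'}\geq\Big(1-\frac{|t'-t|}{\dist(t,\partial D)}\Big)_+^d\,\nu_t\qquad(t,t'\in D).
\end{equation}
In particular the measures $\nu_t$ are mutually equivalent. Fix a rational $t_0\in D$, and for rational $t$ let $f(t,\cdot)=d\nu_t/d\nu_{t_0}$. By (\ref{cont}), for almost every $\ell$ the function $\log f(\cdot,\ell)$ is locally Lipschitz on the rational points, uniformly in $\ell$. Extend it continuously to $D$. By (\ref{cont}) again, $\nu_t=f(t,\cdot)\nu_{t_0}$ for every $t\in D$.

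By Fubini's theorem, Lebesgue measure on $\bigcup_{\ell\in\mathcal A}x_\ell(D)$ is the image of $f(t,\ell)\,dt\,d\nu_{t_0}(\ell)$. It follows that $\nu_{t_0}\ll\nu$ and that, for almost every leaf of the chart, $\mu_L$ equals $c\,f(t,\ell)\,dt$ on $x_\ell(D)$, where $c=d\nu_{t_0}/d\nu$. There are countably many charts, any two points of $\ri L$ lie in a common one, and $\mu_L$ is a nonzero measure concentrated on $\ri L$ by Step 1. So, for almost every $L$, the measure $\mu_L$ has a positive continuous density on $\ri L$, proportional to $f(\cdot,\ell)$ in each chart.

\smallskip
\emph{Step 3: a reduction.} Let $\kappa_\varepsilon$ be the maximum of $\kappa(U)$ over the $m\times d$ contractions $U$ such that
\begin{equation}\label{small}
|U^{\top}b|\leq2\varepsilon|b|\quad\text{for all $b$ in some $k$-dimensional subspace of }\R^m .
\end{equation}
As $\varepsilon\to0$, limits of such matrices have rank at most $\min\{m-k,d\}=r$. By Lemma \ref{matrix}, $\lim_{\varepsilon\to0}\kappa_\varepsilon\leq2^{r/2}$.

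Fix a chart, points $t_1,\dots,t_N\in D$ with $N\geq2$, and weights $\lambda_i$. We shall prove the following.

\smallskip
\noindent\emph{Claim. Let $\sigma$ be a probability measure on a compact set $\mathcal K\subseteq\mathcal A$, and let $a_i>0$. If the law of $\ell(t_i)$ has density at most $a_i^{-d}$ for each $i$, then the law of $\ell(\bar t)$ has density at most $\kappa_\varepsilon\bar a^{-d}$.}

\smallskip
The Claim implies the theorem. Indeed, suppose that $f(t_i,\cdot)\geq b_i^d>0$ on $\mathcal K$ for each $i$ and that $\nu_{t_0}(\mathcal K)>0$. Let $\sigma$ be the normalized restriction of $\nu_{t_0}$ to $\mathcal K$. The law of $\ell(t)$ has density $1/(\nu_{t_0}(\mathcal K)f(t,\ell))$ at the point $\ell(t)$. So the Claim gives $\bar b^d\leq\kappa_\varepsilon f(\bar t,\cdot)$ almost everywhere on $\mathcal K$. We use this for all rational $t_i,\lambda_i,b_i$ and all such $\mathcal K$. By continuity, almost every $f(\cdot,\ell)$ satisfies (\ref{conc}) on $D$ with $\kappa_\varepsilon$ in place of $2^{r/2}$. Taking charts with $\varepsilon\to0$ gives (\ref{conc}).

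\smallskip
\emph{Step 4: an approximate coupling.} Below, $C$ denotes constants that may depend on the data of the Claim, but not on the parameters $\delta,\eta$ introduced in this step. For $\ell\in\mathcal K$, the linear part of the affine map $t\mapsto z(x_\ell(t))$ on $D$ has the form
\[
V_\ell\tau=\big((\tau,\ell'\tau),W_\ell\tau\big),\qquad|W_\ell\tau|^2=|\tau|^2+|\ell'\tau|^2 .
\]
For any $x\in\R^n$, the function $t\mapsto Q(x_\ell(t),x)$ is affine and nonnegative on $D$. Its gradient is thus bounded by $C$ times its value at any $t_i$. Consequently,
\begin{align}
Q(x_\ell(t_j),x)&\leq C\,Q(x_\ell(t_i),x),\label{har1}\\
\big|[V_\ell\tau,\,z(x)-z(x_\ell(t_1))]\big|&\leq C|\tau|\,Q(x_\ell(t_1),x).\label{har2}
\end{align}
For $x=x_\ell(t_i)$ and $x'=x_\ell(t_j)$ we have $Q(x,x')=0$, and hence
\begin{align}
Q(x+e,x'+e')&=Q(x+e,x')+Q(x,x'+e')\nonumber\\
&\qquad-2[z(x+e)-z(x),\,z(x'+e')-z(x')]\nonumber\\
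&\leq C(|e|^2+|e'|^2)\label{quad}
\end{align}
for all $e,e'\in\R^n$. Here we used (\ref{har1}) and $Q(x+e,x)\leq|e|^2$.

Fix a small $\eta>0$. For $0<\delta<\frac12$ put $s=\eta\sqrt\delta$. Let $\rho$ be the probability density on $\R^d$ proportional to $e^{-|\xi|}$, so that $|\nabla\rho|=\rho$ almost everywhere. Define
\begin{align*}
u_i(y)&=\int u(t_i,y+s\xi)\rho(\xi)\,d\xi,\\
Q_{ij}(y,y')&=\iint Q\big((t_i,y+s\xi),(t_j,y'+s\xi')\big)\rho(\xi)\rho(\xi')\,d\xi\,d\xi' .
\end{align*}
The maps $u_i$ are nonexpansive and of class $C^1$. Let $\pi_0$ be the law of $(\ell(t_1),\dots,\ell(t_N))$ under $\sigma$. Let $\pi_\delta$ have the same marginals and be optimal as in Lemma \ref{transport}, with $v_i=\sqrt{1-\delta}\,u_i$.

The difference between $Q_{ij}(y,y')$ and $|y-y'|^2-|u_i(y)-u_j(y')|^2$ is a function of $y$ plus a function of $y'$, so its integral depends only on the marginals. Also, $Q_{ij}(y_i,y_j)\leq Cs^2$ on the support of $\pi_0$, by (\ref{quad}). Comparing $\pi_\delta$ with $\pi_0$, we get
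\begin{equation}\label{compare}
(1-\delta)\sum_{i<j}\lambda_i\lambda_j\int Q_{ij}(y_i,y_j)\,d\pi_\delta\leq Cs^2+\delta\sum_{i<j}\lambda_i\lambda_j\int|y_i-y_j|^2\,d(\pi_0-\pi_\delta).
\end{equation}
Thus, under any weak limit of $\pi_\delta$ as $\delta\to0$, we have $Q((t_i,y_i),(t_j,y_j))=0$ almost surely. By (\ref{same}), the limit is carried by tuples $(\ell(t_1),\dots,\ell(t_N))$ with $\ell\in\mathcal K$, and its first marginal identifies it as $\pi_0$. So $\pi_\delta\to\pi_0$, and the last term in (\ref{compare}) is $o(\delta)=o(s^2)$. For all sufficiently small $\delta$ we conclude that
\begin{equation}\label{cost}
\int\sum_{j=1}^NQ_{1j}(y_1,y_j)\,d\pi_\delta\leq Cs^2 .
\end{equation}
The term $j=1$ is bounded directly by $Q(x,x')\leq|x-x'|^2$.

\smallskip
\emph{Step 5: condition (\ref{small}) holds with high probability.} Let $E=\{\ell(t_1):\ell\in\mathcal K\}$. Call a tuple $(y_i)$ \emph{good} if
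\[
\int1_E(y_1+s\xi)\rho(\xi)\,d\xi\geq\frac12\qquad\text{and}\qquad\sum_{j=1}^NQ_{1j}(y_1,y_j)\leq\frac{s^2}{\sqrt\eta}.
\]
The first integral tends to $1$ in $L^1(E)$, and $y_1$ has a fixed bounded density on $E$. Together with (\ref{cost}), this shows that the tuples that are not good have $\pi_\delta$-measure at most $C\sqrt\eta+o(1)$ as $\delta\to0$.

For a good tuple, averaging over the points $y_1+s\xi\in E$ provides an $\ell\in\mathcal K$ such that
\begin{equation}\label{pick}
\sum_{j=1}^N\int Q\big(x_\ell(t_1),(t_j,y_j+s\xi)\big)\rho(\xi)\,d\xi\leq\frac{2s^2}{\sqrt\eta}.
\end{equation}
Fix $\tau\in\R^k$ and put $\psi_j(y)=[V_\ell\tau,z(t_j,y)-z(x_\ell(t_1))]$. Then
\[
\int\psi_j(y+s\xi)\rho(\xi)\,d\xi=\langle\ell'\tau,y\rangle-\langle W_\ell\tau,u_j(y)\rangle+\text{const}.
\]
We differentiate at $y_j$, placing the derivative on $\rho$. By (\ref{har2}) and (\ref{pick}),
\begin{equation}\label{grad}
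|\ell'\tau-Du_j(y_j)^{\top}W_\ell\tau|\leq\frac1s\int|\psi_j(y_j+s\xi)|\rho(\xi)\,d\xi\leq C\sqrt{\eta\delta}\,|\tau| .
\end{equation}
In the notation of Lemma \ref{transport}, we have $U=\sqrt{1-\delta}\sum_j\lambda_jDu_j(y_j)B_j$, with $\sum_j\lambda_jB_j=I$ and $\|\lambda_jB_j\|\leq\delta^{-1/2}$. Hence (\ref{grad}) yields
\[
|U^{\top}W_\ell\tau|\leq|\ell'\tau|+C\sqrt\eta\,|\tau|\leq(\varepsilon+C\sqrt\eta)\,|W_\ell\tau| .
\]
The range of $W_\ell$ has dimension $k$. So, if $\eta$ is small enough, (\ref{small}) holds at almost every good tuple in the support of $\pi_\delta$.

\smallskip
\emph{Step 6: proof of the Claim.} Apply (\ref{jac}) with $p_i=a_i^{-d}$. At almost every point of $Y$ that comes from a good tuple,
\[
\bar a\,p^{1/d}\leq\sum_i\lambda_i|\det B_i|^{1/d}\leq\kappa_\varepsilon^{1/d}.
\]
Therefore, for every open $O\subseteq\R^d$,
\[
\pi_\delta(\bar y\in O)\leq\kappa_\varepsilon\bar a^{-d}|O|+C\sqrt\eta+o(1).
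\]
Let $\delta\to0$ and then $\eta\to0$. Since $\bar y=\ell(\bar t)$ under $\pi_0$, the Claim follows.
\end{proof}

Remarks:

\begin{enumerate}
\item \emph{The factor $2^{r/2}$ is optimal for all $n,m,k$ for which $r$ is even.} This is trivial for $r=0$. For even $r\geq2$, let $J$ be a skew symmetric orthogonal $r\times r$ matrix. On the slab $(-1,1)\times\R^r$ define
\[
T\big(t,(I+tJ)y\big)=\big(t|y|^2,(I-tJ)y\big).
\]
If $x,x'$ have parameters $(t,y)$ and $(t',y')$, a direct computation gives
\[
\langle T(x)-T(x'),x-x'\rangle=(1-tt')|y-y'|^2 .
\]
So $T$ is monotone. Take any maximal monotone extension; it agrees with the continuous map $T$ on the open slab. The pieces that meet the slab are one-dimensional and meet it in the segments $y=\text{const}$. On these segments, Lebesgue measure has the conditional density
\[
\det(I+tJ)=(1+t^2)^{r/2}.
\]
This equals $1$ at $t=0$ and tends to $2^{r/2}$ at both ends.

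Let $u_\alpha:\R^{r+1}\to\R^{r+1}$ be the nonexpansive map associated with $\alpha T$, $\alpha>0$. The densities on its corresponding leaves are $(1+t^2)^{r/2}\det(I+\alpha DT)$. The last factor tends to $1$ as $\alpha\to0$, uniformly for $|y|\leq1$. Finally, consider
\[
(x,x',x'')\mapsto(u_\alpha(x),x',0)\in\R^m,\qquad x'\in\R^{k-1},\ x''\in\R^{n-r-k}.
\]
This map has a family of $k$-dimensional leaves, of positive measure, with the same densities. Hence no smaller constant is possible in (\ref{conc}), even for $N=2$.

\item For odd $r$, the same construction with $r-1$ in place of $r$ shows that the best constant lies between $2^{(r-1)/2}$ and $2^{r/2}$. We do not determine it. For $k=m$, Theorem \ref{main} gives exact concavity, in agreement with \cite{Ci1}.
\end{enumerate}

We now return to monotone operators. The next statement applies to every maximal monotone operator on $\R^n$, with $A=I$ and $m=n$. By Remark 1, its constant cannot be improved in general.

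\begin{corollary}\label{mono}
Let $T:\R^n\rightrightarrows\R^n$ be maximal monotone. Suppose that the range of $T-A$ lies in an $m$-dimensional subspace, where $A$ is linear and $\langle Ax,x\rangle>0$ for $x\neq0$. Then almost every $x\in\dom T$ lies in the domain of exactly one piece of $T$. On almost every such domain of dimension $0<k<n$, the conditional measure of Lebesgue measure on $\dom T$ has a density that is positive and continuous on the relative interior and satisfies (\ref{conc}) with $d=n-k$, $r=m-k$.
\end{corollary}

\begin{proof}
Subtract the skew symmetric part of $A$ from both $T$ and $A$; this does not change the domains of the pieces. After a change of variables $(x,x^*)\mapsto(Mx,M^{-\top}x^*)$, we may assume that $A=I$ and that the subspace is $\R^m\times\{0\}$. The associated nonexpansive map $u$ then takes values in $\R^m\subseteq\R^n$. The point of the graph that corresponds to $y\in\R^n$ has first component $\frac12(y+u(y))$.

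For $0\leq\theta<1$, apply to the graph of $u$ the linear map
\[
(y',y'',b)\mapsto\Big(\frac{y'+\theta b}{\sqrt{1-\theta^2}},\,y'',\,\frac{b+\theta y'}{\sqrt{1-\theta^2}}\Big),\qquad y',b\in\R^m,\ y''\in\R^{n-m}.
\]
It preserves $q$, and $I+\theta u$ is a bi-Lipschitz bijection. So the image is the graph of a nonexpansive map $\R^n\to\R^m$, whose leaves are affine images of those of $u$. Put $j_\theta=\det(I+\theta Du)$. Apply Theorem \ref{main} to the new map and change variables. We find that, on almost every $k$-dimensional leaf $L$ of $u$ and for all rational $\theta\in[0,1)$, the function $j_\theta h$ has a continuous version on $\ri L$ that satisfies (\ref{conc}).

Since $j_\theta$ is a polynomial in $\theta$ of degree at most $n$, Lagrange interpolation shows that these versions depend polynomially on $\theta$. Letting $\theta\to1$, we obtain the same conclusion for $j_1h\geq0$. By (\ref{conc}), this function is either identically zero or positive on $\ri L$. In the second case $I+Du$ is invertible at some point of $\ri L$, so the affine map $I+u$ is injective on $L$.

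Finally, $T$ is single-valued almost everywhere on its domain \cite[Chapter 12]{RW}. By the area formula, $\frac12(I+u)$ carries the measure $2^{-n}j_1(y)\,dy$ onto Lebesgue measure on $\dom T$, and it is one-to-one off a null set of the former. Both assertions follow.
\end{proof}

The following application is the dimension-free substitute for Klartag's conjecture in the log-concave case.

\begin{corollary}\label{lsi}
Let $u:\R^n\to\R^m$ be nonexpansive. Let $\gamma=e^{-V}dx$ be a probability measure, where $V:\R^n\to(-\infty,\infty]$ and $V-\frac\alpha2|x|^2$ is convex for some $\alpha\geq0$. For almost every leaf $L$, with $k=\dim L$ and $K=2^{(m-k)/2}$, the conditional probability $\gamma_L$ satisfies
\[
\gamma_L\leq e^{-V_L}dx\leq K\gamma_L ,
\]
where $dx$ is Lebesgue measure on $L$ and $V_L-\frac\alpha2|x|^2$ is convex. If $\alpha>0$, then for all bounded Lipschitz $\varphi$ on $L$,
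\[
\operatorname{Ent}_{\gamma_L}(\varphi^2)\leq\frac{2K}\alpha\int|\nabla\varphi|^2d\gamma_L,\qquad\operatorname{Var}_{\gamma_L}(\varphi)\leq\frac K\alpha\int|\nabla\varphi|^2d\gamma_L .
\]
\end{corollary}

\begin{proof}
The measure $\gamma_L$ is proportional to $e^{-V}\mu_L$. For $0<k<n$ take $V_L=V-(n-k)\log g+\text{const}$, with $g$ as in Theorem \ref{main}. For $k=0$ or $k=n$ take $V_L=V+\text{const}$. After normalization, $e^{-V_L}dx$ satisfies both inequalities with $K=1$ \cite{BL}. Multiplying the density by a function with values in $[1/K,1]$ multiplies the constants by at most $K$ \cite{HS}.
\end{proof}

Since the constant in Lemma \ref{transport} is at most $2^{m/2}$ in every dimension, the method also works in infinite dimensions. Let $\gamma$ now be the standard Gaussian product measure on $X=\R^{\mathbb N}$, and let $|\cdot|$ be the $\ell^2$ norm, with the value $+\infty$ allowed. Leaves and $Q$ are defined as before. A Radon measure on $\R^m$ is called log-concave if it has a log-concave density on some affine subspace.

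\begin{theorem}\label{wiener}
Let $u:X\to\R^m$ be a Borel map with $|u(x)-u(y)|\leq|x-y|$ for all $x,y$. Then $\gamma$-almost every point lies in exactly one leaf, and $\gamma$ disintegrates into probability measures $\gamma_L$ on the leaves. Let $\beta_L$ be the image of $\gamma_L$ under the affine isometry $u|_L$. For almost every $L$ there is a log-concave measure $\omega_L$ on $\R^m$ such that
\[
\beta_L\leq e^{-|a|^2/2}\,\omega_L(da)\leq2^{m/2}\beta_L .
\]
\end{theorem}

Here we do not assert that the support of $\gamma_L$ has the same dimension as $L$.

\medskip
\begin{proof}
The map $u$ belongs to $L^2(\gamma)$ and is G\^ateaux differentiable along $\ell^2$ almost everywhere \cite[Sections 4.5 and 5.11]{Bog}. Facts (a) and (c) hold in each coset of $\ell^2$, with the same proofs. So the leaves are closed convex subsets of $X$ of dimension at most $m$, and almost every point lies in only one.

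For $O$ in a countable base of $X$, the set $\{x:Z(x)\cap O\neq\emptyset\}$ is analytic, hence $\gamma$-measurable. Choose a Borel set $R$ of full measure, consisting of differentiability points, on which all these sets are Borel. Their indicators define a Borel map $\Lambda$ on $R$ whose fibers are the sets $L\cap R$. Disintegration with respect to $\Lambda$ gives $\gamma=\int\gamma_L\,d\nu(L)$.

Fix points $a_1,\dots,a_N\in\R^m$, weights $\lambda_i$, numbers $b_i>0$ and $0<s<1$. Write $B(a)$ for the closed ball with center $a$ and radius $s$. Let $\mathcal S$ be a Borel set of leaves with $\nu(\mathcal S)>0$, on which $\beta_L(B(a_i))\geq b_i$ for each $i$. Choose $L$ according to $\nu$ conditioned on $\mathcal S$. Then choose $x_1,\dots,x_N$ independently, with $x_i$ distributed as $\gamma_L$ conditioned on $u(x_i)\in B(a_i)$. Let $\pi_0$ be the law of $(x_i)$. Its marginals satisfy $\gamma_i\leq\gamma/(b_i\nu(\mathcal S))$.

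Let $P_n$ now denote the projection onto the first $n$ coordinates, and set
\[
\Delta_n=\sum_{i<j}\lambda_i\lambda_j|P_n(x_i-x_j)|^2,\qquad\Delta^u=\sum_{i<j}\lambda_i\lambda_j|u(x_i)-u(x_j)|^2 .
\]
Then $\Delta_n$ increases to a limit $\Delta\geq\Delta^u$, and $\Delta=\Delta^u$ almost surely under $\pi_0$. Let $u_n:\R^n\to\R^m$ be the nonexpansive map obtained by integrating $u$ over the remaining coordinates. By martingale convergence, $u_n\circ P_n\to u$ in $L^2(\gamma)$, hence in every $L^2(\gamma_i)$.

For $n\geq2$, take an optimal coupling of the projections of the $\gamma_i$ to $\R^n$, as in Lemma \ref{transport}, with $\delta=1/n$ and all $v_i=\sqrt{1-\delta}\,u_n$. Lift it to a coupling $\pi_n$ of the $\gamma_i$. Comparison with $\pi_0$ gives
\[
\int(\Delta_n-\Delta^u)\,d\pi_n\leq o(1).
\]
The marginals are fixed, so a subsequence of $(\pi_n)$ converges weakly to a coupling $\pi$. The integral of $\Delta^u$ is weakly continuous on these couplings, because $u$ can be approximated in $L^2(\gamma)$ by bounded continuous maps. By lower semicontinuity, $\int\Delta\,d\pi\leq\int\Delta^u\,d\pi<\infty$. Hence, $\pi$-almost surely, $\Delta=\Delta^u$ and the points $x_i$ lie in one leaf, which belongs to $\mathcal S$.

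By (\ref{jac}), Lemma \ref{matrix} and the arithmetic-geometric mean inequality,
\[
p\leq2^{m/2}\prod_i(p_i\circ T_i)^{\lambda_i}.
\]
For $y_i=P_nx_i$ we also have $\sum_i\lambda_i|y_i|^2=|\bar y|^2+\Delta_n$. Therefore
\begin{equation}\label{gauss}
\int\varphi(\bar x)\,e^{\Delta_n/2}\,d\pi_n\leq\frac{2^{m/2}}{\nu(\mathcal S)\prod_ib_i^{\lambda_i}}\int\varphi\,d\gamma
\end{equation}
for every bounded continuous $\varphi\geq0$ that depends on the first $n$ coordinates only. By lower semicontinuity, (\ref{gauss}) holds with $\Delta,\pi$ in place of $\Delta_n,\pi_n$. It then extends to all Borel $\varphi\geq0$. In particular $\bar x\in R$ almost surely under $\pi$. By (a), we have almost surely $\Lambda(\bar x)\in\mathcal S$ and $u(\bar x)\in B(\bar a)$.

Put $\Delta_a=\sum_i\lambda_i|a_i-\bar a|^2$. Since $u(x_i)\in B(a_i)$,
\[
\Delta=\Delta^u\geq(\sqrt{\Delta_a}-s)_+^2\geq(1-s)\Delta_a-s .
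\]
Take for $\varphi$ the indicator of $\{x\in R:\Lambda(x)\in\mathcal S,\ u(x)\in B(\bar a)\}$. Its integral is $\int_{\mathcal S}\beta_L(B(\bar a))\,d\nu$. Since $\mathcal S$ and the $b_i$ are arbitrary, we obtain, for almost every $L$,
\begin{equation}\label{balls}
e^{((1-s)\Delta_a-s)/2}\prod_i\beta_L(B(a_i))^{\lambda_i}\leq2^{m/2}\,\beta_L(B(\bar a)).
\end{equation}
Fix an $L$ for which (\ref{balls}) holds for all rational $a_i,\lambda_i,s$. Approximating closed balls from outside, we see that it holds for all real data. It says that the function
\[
F_s(a)=e^{(1-s)|a|^2/2}\,\frac{\beta_L(B(a))}{|B(a)|}
\]
satisfies $\prod_iF_s(a_i)^{\lambda_i}\leq2^{m/2}e^{s/2}F_s(\bar a)$. So its log-concave envelope $G_s$ satisfies $F_s\leq G_s\leq2^{m/2}e^{s/2}F_s$.

As $s\to0$, the measures $F_s\,da$ converge vaguely to $e^{|a|^2/2}\beta_L$. Hence a subsequence of $G_s\,da$ converges vaguely to a measure $\omega_L$ that satisfies the required bounds. Log-concavity is preserved under such limits \cite{Bor}, which completes the proof.
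\end{proof}

\end{document}
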